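# Distributed Rumor Blocking: A Short Proof of the Equilibrium Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rumor in a social network may be opposed by several agents who do not coordinate. Tong, Wu and Du analyzed this situation in the peer-to-peer independent cascade (PIC) model, measuring success by the expected number of users who escape the rumor. They showed that Nash equilibria of their rumor-aware and rumor-oblivious games are 2-approximations. For the rumor-aware game with $(1-1/e)$-approximate responses, they obtained the ratio $\frac{2e-1}{e-1}$. In this paper, we derive all three bounds from one shortest-path lemma and one union bound, using neither submodularity nor Vetta's theorem. We assume the PIC model with a cascade priority common to all users. If every agent obtains at least a fraction $\alpha\in(0,1]$ of its best-response private utility, the ratio is at most $1+1/\alpha$ in either game. For general action spaces this constant cannot be lowered.

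## I. Introduction

Online social networks carry false reports as readily as true ones, and a correction is of little use to a person who has already acted on a rumor. One way to contain a rumor is therefore to race it, by seeding a positive cascade that reaches users first. In a large network such cascades may come from many agents, each with its own objective. It is then natural to ask how much protection is lost for want of coordination.

Tong, Wu and Du [1] answered this question for the PIC model, in which a user contacts one neighbor per time step and the rumor wins all ties. In their *rumor-aware* game an agent is paid its marginal contribution to rumor blocking. In their *rumor-oblivious* game it is paid the size of its own cascade. Their main result is that, in both games, every Nash equilibrium keeps at least half as many users free of the rumor, in expectation, as the optimum does [1, Corollaries 1 and 2]. In the rumor-aware game with $(1-1/e)$-approximate responses, the factor 2 becomes $\frac{2e-1}{e-1}$ [1, Theorem 5].

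The proof in [1] has several stages. An induction with a case analysis of ties characterizes the rumor-activated nodes. The social utility is then shown to depend only on the union of the seed sets, and to be monotone and submodular. Each game is separately shown to be a valid utility system, so that Vetta's theorem [2] applies. Approximate responses need a further telescoping argument.

We take a more direct route. We record the priority of a cascade as a fractional starting time, which removes ties between cascades. Each cascade then has a single score at each node, independent of the other seed sets, and the lowest score wins. The equilibrium bound comes down to one observation: *if the optimum saves a node that the equilibrium loses, then some agent could have saved that node alone.*

**Contribution.** The three bounds are due to [1]. This paper adds the following.

- We give one self-contained proof that covers both games, pure and mixed strategies, and exact and approximate responses.
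- The proof allows the rumor to hold any rank in the priority order, provided that all users share this order.
- We show by examples that the ratio is tight for general action spaces, and that no constant ratio holds if users may have different priority orders.

**Organization.** Sec. II reviews earlier work and Sec. III describes the model. Sec. IV proves the main theorem, and Sec. V examines its hypotheses. Sec. VI concludes. The proofs of the two lemmas are in Appendix A.

## II. Related Work

Kempe *et al.* [3] analyze the independent cascade model by drawing all random outcomes before the diffusion starts. Our Lemma 1 is the PIC version of this device, which is Theorem 1 of [1].

Budak *et al.* [4] study rumor blocking with one positive cascade. Tong *et al.* [5] and Tong and Du [6] turn this problem into a coverage problem, using the criterion that a node reachable by the rumor is saved exactly when a positive seed is strictly nearer to it. The PIC version of the criterion is proved in the appendix of [1]. Our Lemma 2 is a variant that also identifies the winning cascade. Tong *et al.* [7] later prove submodularity in the independent cascade model for any priority order shared by all users.

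Vetta [2] proves the factor 2 for valid utility systems with monotone submodular social utility. Bharathi *et al.* [8] and He and Kempe [9] use this framework for competitive influence maximization. Roughgarden [10] presents Vetta's proof as a smoothness argument, in which each player is tested against its optimal action and the resulting inequalities are added. We use the same summation. Charging each lost element to a player who covers it in the optimum is also familiar from covering games; see Gairing [11] and Ramaswamy *et al.* [12]. Breaking ties by a small perturbation is folklore.

The shortest proof we know how to assemble from these works converts the distance criterion into a coverage function, checks the validity of each game, and then runs the smoothness proof of Vetta's theorem. We claim none of the individual techniques as new. The saving here is that the scores express all the utilities as probabilities of explicit events. The inequality that the general theory obtains from submodularity and telescoping is then a union bound.

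## III. Model

### A. Influence Diffusion

Let $G=(V,E)$ be a directed graph with $n$ nodes, where each edge $(u,v)$ carries a probability $p_{(u,v)}$. There is a rumor $C_r$ with a fixed seed set $a_r$, and there are $k\ge1$ positive cascades $C_1,\dots,C_k$ with seed sets $a_1,\dots,a_k$. Seed sets may overlap or be empty.

**Definition 1 (Cascade Priority).** The $k+1$ cascades are ranked in one strict order, which is the same at every node.

The main result of [1] concerns the case in which $C_r$ is ranked first. The PIC process runs as follows.

- At step 0, each cascade reaches its seeds.
- At each step $t>0$, every node $u$ activated before step $t$ picks a uniformly random out-neighbor $v$ that it has not yet tried, if one remains. The cascade of $u$ reaches $v$ with probability $p_{(u,v)}$. Each choice and each trial uses fresh randomness, and $u$ may pick a neighbor that is already active.

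A node permanently adopts the first cascade $C$ that reaches it, with simultaneous arrivals decided by priority. It is then called *$C$-active*.

### B. Realizations

**Definition 2 (Realization).** A realization $g$ consists of a uniformly random ordering of the out-neighbors of each node and, for each edge $(u,v)$, a coin with success probability $p_{(u,v)}$. All of these are independent. If the coin succeeds, the length $w(u,v)$ is the position of $v$ in the ordering of $u$. Otherwise $w(u,v)=\infty$. We write $\mathrm{dis}^g(a,v)$ for the distance from a set $a$ to a node $v$ under these lengths.

Throughout, the minimum of an empty set is $\infty$.

**Lemma 1.** *For any seed sets, the PIC process has the same distribution as the following process. Draw $g$, and let the cascade of a node $u$ activated at step $t$ reach each out-neighbor $v$ at step $t+w(u,v)$, or never if $w(u,v)=\infty$.*

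*Proof.* See Appendix A-A. ∎

**Definition 3 (Score).** For $j\in\{r,1,\dots,k\}$, let $\varepsilon_j\in[0,1)$ be the number of cascades ranked above $C_j$, divided by $k+1$. The score of $C_j$ at a node $v$ in a realization $g$ is
$$X_j=\varepsilon_j+\mathrm{dis}^g(a_j,v).$$

Finite scores of different cascades have different fractional parts, so they are never equal.

**Lemma 2.** *In a realization $g$, a node $v$ becomes $C_j$-active if and only if $X_j<X_l$ for every $l\ne j$.*

*Proof.* See Appendix A-B. ∎

## IV. A Game-Theoretical Analysis

### A. Some Notations

Agent $i$ selects the seed set $a_i$ from an arbitrary nonempty *action space* $\mathcal A_i\subseteq 2^V$. A budget constraint is a special case. A *strategy* is a probability distribution on $\mathcal A_i$, and $\mathcal S_i$ denotes the set of strategies available to agent $i$.

Under a *full-strategy* $S=(s_1,\dots,s_k)$, the agents draw their seed sets independently of one another and of the realization. We write $S(i,s)$ for $S$ with $s_i$ replaced by $s$, and $S(i,\emptyset)$ when agent $i$ seeds nothing.

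### B. Social Utility

The social utility $\overline\gamma(S)$ is the expected number of nodes that do not become $C_r$-active.

Draw the seed sets from $S$, a realization $g$, and a uniformly random node $v$, all independently. In terms of the scores at $v$, put
$$R=X_r,\qquad M=\min_{1\le j\le k}X_j,\qquad M_{-i}=\min_{1\le j\le k,\ j\ne i}X_j .$$
By Lemma 2, the rumor activates $v$ exactly when $R<M$. By Lemma 1, therefore,
$$\overline\gamma(S)=n\Pr[M\le R]. \tag{1}$$

### C. Private Utility and the Nash Equilibrium

The private utility $U_i$ of agent $i$ depends on the game.

*1) Rumor-aware game.* Here $U_i(S)$ is $\overline\delta_i(S)=\overline\gamma(S)-\overline\gamma(S(i,\emptyset))$. Since $M=\min(X_i,M_{-i})$, applying (1) to both terms gives
$$\overline\delta_i(S)=n\Pr[X_i\le R<M_{-i}]. \tag{2}$$

*2) Rumor-oblivious game.* Here $U_i(S)$ is $\overline\sigma_i(S)$, the expected number of $C_i$-active nodes.

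On the event in (2), $R$ is finite, so $X_i<R<M_{-i}$ and $v$ is $C_i$-active by Lemma 2. Thus $\overline\delta_i\le\overline\sigma_i$. Moreover, a node adopts at most one cascade. So in either game, at every full-strategy,
$$\overline\delta_i\le U_i\qquad\text{and}\qquad \sum_{i=1}^k U_i\le\sum_{i=1}^k\overline\sigma_i\le\overline\gamma. \tag{3}$$

**Definition 4 ($\alpha$-Equilibrium).** For $0<\alpha\le1$, a full-strategy $S$ is an $\alpha$-equilibrium if $U_i(S)\ge\alpha\,U_i(S(i,s))$ for every agent $i$ and every $s\in\mathcal S_i$. A Nash equilibrium is a 1-equilibrium.

**Theorem 1.** *Consider the PIC model with a cascade priority common to all nodes. Let $S$ be an $\alpha$-equilibrium of the rumor-aware game or of the rumor-oblivious game. Then every full-strategy $\Omega=(\omega_1,\dots,\omega_k)$ satisfies*
$$\overline\gamma(\Omega)\le\Big(1+\frac1\alpha\Big)\,\overline\gamma(S).$$

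*Proof.* In the experiment of Sec. IV-B, also draw a seed set $b_i$ from each $\omega_i$, independently of everything else. Let $Y_i=\varepsilon_i+\mathrm{dis}^g(b_i,v)$. Then
$$
\begin{aligned}
\overline\gamma(\Omega)-\overline\gamma(S)
&\le n\Pr\big[\min\nolimits_i Y_i\le R<M\big] &&\{\text{by (1)}\}\\
&\le \sum_i n\Pr[Y_i\le R<M_{-i}] &&\{\text{union bound, } M\le M_{-i}\}\\
&\le \sum_i U_i(S(i,\omega_i)) &&\{\text{by (2) and (3)}\}\\
&\le \frac1\alpha\sum_i U_i(S)\ \le\ \frac1\alpha\,\overline\gamma(S). &&\{\text{by Def. 4 and (3)}\}
\end{aligned}
$$
∎

Taking $\alpha=1$ and $\alpha=1-1/e$ gives Corollaries 1 and 2 and Theorem 5 of [1].

**Corollary 1.** *In the model of Theorem 1 and in either game, every Nash equilibrium is a 2-approximation of the maximum social utility, and every $(1-1/e)$-equilibrium is a $\frac{2e-1}{e-1}$-approximation.*

*Remark.* If each agent $i$ seeds $a_i\cup b_i$, its score is $\min(X_i,Y_i)$. By (1), the social utility then exceeds $\overline\gamma(S)$ by exactly $n\Pr[\min_iY_i\le R<M]$. The same proof therefore bounds the social utility of the combined seed sets by $(1+1/\alpha)\overline\gamma(S)$. This is the form considered in [1, Lemma 3].

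## V. Discussions on the Ratio, Cascade Priority and Activation Order

The proof above does not depend on this section. In all the examples, every edge has probability 1.

**Fact 1.** *For general action spaces and each $\alpha\in(0,1]$, the constant $1+1/\alpha$ is best possible in both games.*

*An example.* The only rumor seed has edges to the first nodes $x$ and $y$ of two disjoint directed paths, which have $m=\lceil\alpha N\rceil$ and $N$ nodes respectively. The priority order, from the top, is $C_r,C_1,C_2$. Agent 1 may seed any one node, and agent 2 may seed $x$ or nothing.

Under $(\{x\},\emptyset)$, agent 1 receives $m$ and could receive at most $N$, while agent 2 receives 0 whatever it does. So this is an $\alpha$-equilibrium of both games, with social utility $m$. The choice $(\{y\},\{x\})$ achieves $m+N$, and $(m+N)/m\to1+1/\alpha$ as $N\to\infty$. ∎

In particular, the constant $\frac{2e+1}{e+1}<2$, printed in Lemma 3 and in the conclusion of the arXiv version of [1], must be read as $\frac{2e-1}{e-1}$. The latter is the constant in its Theorem 5, and the one its calculation yields.

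Definition 4 applies the factor $\alpha$ to the private utility, as that calculation does. The text preceding [1, Lemma 3] writes the factor in front of the social utility instead. That weaker condition is not sufficient.

**Fact 2.** *The condition $\overline\gamma(S)\ge(1-1/e)\,\overline\gamma(S(i,s))$ for all $i$ and $s$ does not imply any constant ratio.*

*An example.* The only rumor seed has edges to $k+1$ leaves. Agent 1 owns two leaves, and each other agent owns one of the rest. An agent may seed any subset of its own leaves. If agent 1 seeds both of its leaves and the others seed nothing, the social utility is 2. No single agent can raise it above 3, and $2>3(1-1/e)$. The optimum is $k+1$. ∎

**Fact 3.** *If the priority order may vary between nodes, Nash equilibria guarantee no constant ratio in either game, even with two agents.*

*An example.* Take a directed path $z_1,\dots,z_N$. For $i=1,2$, add nodes $\rho_i,x_i,y_i,q_i,q_i'$ and edges
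$$\rho_i\to x_i,\qquad y_i\to x_i,\qquad x_i\to z_1,\qquad z_N\to q_i,\qquad q_i\to q_i'.$$
The rumor starts at $\rho_1$ and $\rho_2$. It is ranked last at $x_1$ and $x_2$, and first elsewhere. Agent $i$ seeds either $y_i$ or $q_i$.

Under $(\{q_1\},\{q_2\})$, the social utility is 6 and each agent receives 2 in both games. If agent $i$ alone switches to $y_i$, the rumor still takes $z_1$, so $\overline\delta_i=1$ and $\overline\sigma_i=2$. Hence this is a Nash equilibrium of both games. If both agents switch, the social utility is $N+8$. ∎

The activation order plays a smaller role. The proof uses only that the lengths $w$ lie in $\{1,2,\dots\}\cup\{\infty\}$ and are drawn independently of the seed sets. It therefore also applies to fixed contact orders, and to the broadcast independent cascade model, where $w\in\{1,\infty\}$. It does not cover the variant in which users skip neighbors that are already active.

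## VI. Conclusion and Future Work

We have proved the equilibrium bounds of [1] by giving each cascade a score and applying a union bound. The argument requires a common priority order and edge delays that do not depend on the seeds. Fact 3 shows that the first requirement cannot simply be dropped. We leave open what can be guaranteed when users skip active neighbors.

## Appendix A: Proofs

### A. Proof of Lemma 1

Reveal the entries of each ordering, and the coins, only when they are used. Given everything revealed so far, the untried out-neighbors of each node are still in uniformly random order, independently across nodes. The unused coins keep their original independent distributions. So at each step, every active node with an untried out-neighbor contacts a uniformly random one and succeeds with the prescribed probability, independently of the other nodes. This is the transition rule of the PIC process. ∎

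### B. Proof of Lemma 2

Put $T(u)=t+\varepsilon_l$ if $u$ is activated by $C_l$ at step $t$, and $T(u)=\infty$ if $u$ is never activated. Comparing numbers of the form $t+\varepsilon_l$ compares steps first and priorities second, so each node accepts the arrival with the smallest such number. Hence $T(u)\le\varepsilon_l$ for $u\in a_l$, and $T(u')\le T(u)+w(u,u')$ for every edge $(u,u')$. Adding these inequalities along a shortest path from $a_l$ to $v$ gives
$$T(v)\le X_l\quad\text{for every } l. \tag{4}$$

Suppose that $v$ is $C_j$-active. Move from $v$ to a $C_j$-active node that activated it, and repeat. The activation step strictly decreases, so we end at a node of $a_j$ activated at step 0. The path traced has length $T(v)-\varepsilon_j$, and thus $X_j\le T(v)<\infty$. By (4), $X_j$ is a smallest score. It is strictly smallest because finite scores are distinct.

Conversely, suppose that $X_j$ is strictly smallest. Then it is finite, so by (4) some cascade activates $v$. By the previous paragraph that cascade has the strictly smallest score, and so it is $C_j$. ∎
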